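\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ALG}{\textsf{ALG}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\SRPT}{\textsf{SRPT}}
\newcommand{\E}{\mathbb{E}}

\title{Randomness vs.\ Restart in Unweighted Throughput Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with deadlines arrive over time at a single machine, and the goal is to finish as many of them as possible. In the \emph{preemption-revoke} model, the running job can be aborted but can never be started again. He~\cite{He25} showed that deterministic algorithms have no constant competitive ratio in this model, and asked whether randomization helps.

We show that one fair random bit gives a $1/4$-competitive algorithm on all instances, against an oblivious adversary, and that no randomized algorithm is better than $1/2$-competitive. When the slack of every job is smaller than its processing time, we close this gap. A one-bit algorithm then completes at least $(\OPT+1)/2$ jobs in expectation, and for every value $\OPT\ge1$, no randomized algorithm guarantees more.

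Small slack does not rescue deterministic algorithms. We extend the impossibility theorem to jobs whose slack is exactly $\lambda$ times their processing time, for every $\lambda>0$. If slacks are at most $\lambda$ times the processing times, where $0<\lambda<1$, and processing times differ by a factor of at most $\Delta$, the best deterministic ratio is $1/\Theta\bigl(1+\log\Delta/\log(1+1/\lambda)\bigr)$.
\end{abstract}

\section{Introduction}

In throughput scheduling, one machine serves jobs that are useful only if they finish on time. A job becomes known at its release time $r$, needs $p$ units of processing, and is due at time $d$. Its slack $s=d-r-p$ measures how long it can wait. The objective is the number of jobs that meet their deadlines. When all slacks are zero, the problem is known as interval scheduling.

We work in the real-time setting, where an algorithm sees only the jobs released so far. What it can achieve depends on the fate of an interrupted job:
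\begin{enumerate}
\item Under \emph{preemption-resume}, the job keeps the work already done on it.
\item Under \emph{preemption-restart}, the work is lost, but the job may be tried again.
\item Under \emph{preemption-revoke}, the job itself is lost.
\end{enumerate}
The last two models have the same offline optimum. Yet the best deterministic competitive ratio is $1/2$ with restarts~\cite{Hoogeveen00} and zero with revocation alone~\cite{He25}. We show that a single coin flip reduces this difference to a factor of at most two.

\subsection{Related Work}

For unweighted intervals, revocation suffices to find an optimal schedule in real time, as shown by Faigle and Nawijn~\cite{FaigleNawijn}. Woeginger~\cite{Woeginger} obtained ratio $1/4$ for several classes of weighted intervals. One of them is the D-benevolent class, in which weight is a non-increasing function of length.

For unweighted jobs with slack, Hoogeveen et al.~\cite{Hoogeveen00} proved that the shortest-remaining-processing-time rule, $\SRPT$, attains the optimal deterministic ratio $1/2$ in the preemption-restart model. Zhou and Li~\cite{ZhouLi26} studied that model when all jobs have the same slack.

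Random choice among a few deterministic schedules has been effective in related problems. For equal-length jobs, Chrobak et al.~\cite{Chrobak} gave a non-preemptive one-bit algorithm with ratio $3/5$. They also showed that randomized algorithms cannot exceed $5/6$, even with restarts. Fung et al.~\cite{Fung14} gave one-bit algorithms for classes of weighted intervals, and Emek et al.~\cite{Emek} selected intervals arriving in any order by following one random color class of a virtual solution. In the preemption-resume model, Baruah et al.~\cite{Baruah94} ruled out a constant deterministic ratio, while Kalyanasundaram and Pruhs~\cite{KP98} obtained a constant by randomizing between two algorithms. Their algorithms resume interrupted jobs, so they cannot be used under revocation.

The closest work concerns the preemption-revoke model itself. For every $k\ge3$, He~\cite{He25} used nested jobs with $s\ge2p$ to hold any deterministic algorithm to one completion while the optimum has $k$. That paper asks whether a constant ratio is possible with randomization, or deterministically when $s<2p$. Borodin, He and Mottu~\cite{BHM26} then proved that the optimal deterministic ratio with $k$ distinct processing times is $1/(k+1)$; each level of their construction uses a job with $s>p$. They also gave a $1/5$-competitive algorithm for D-benevolent weights, using restarts. We know of no earlier constant-competitive randomized algorithm for unweighted throughput with revocation and unrestricted processing times.

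\subsection{Our Contribution}

All results concern one machine in the preemption-revoke model. Randomized guarantees are against an oblivious adversary.

We answer the question on randomization affirmatively: one fair bit gives ratio $1/4$ on all unweighted instances (Theorem~\ref{thm:general}). The same method gives ratio $1/10$ for D-benevolent weights (Theorem~\ref{thm:weighted}). No randomized algorithm exceeds $1/2$ (Theorem~\ref{thm:randlower}).

For unweighted instances in which every job has $s<p$, we determine the randomized guarantee exactly. It is $(\OPT+1)/2$ for every value of $\OPT$, and one bit attains it (Theorem~\ref{thm:small}). For unrestricted slack, the optimal constant remains open between $1/4$ and $1/2$.

We also strengthen the main theorem of~\cite{He25} so that it holds with $s=\lambda p$ for any prescribed $\lambda>0$ (Theorem~\ref{thm:detlower}). For $s\le\lambda p$ with $\lambda<1$, the resulting bound is tight up to an absolute constant, as a function of $\lambda$ and the range of processing times (Theorem~\ref{thm:delta}).

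\section{Preliminaries}

\subsection{Problem Definition}
An instance is a finite nonempty set of jobs $J_i=(r_i,p_i,s_i)$, with $p_i>0$ and $s_i\ge0$. We write $\ell_i:=r_i+s_i$ for the latest start, $d_i:=\ell_i+p_i$ for the deadline, and $W_i:=[r_i,d_i)$ for the window.

An \emph{attempt} on $J_i$ starts at some time $a\in[r_i,\ell_i]$. Its \emph{planned interval} is $[a,a+p_i)$ and its \emph{planned finish} is $a+p_i$. The attempt \emph{succeeds} if it is not aborted before its planned finish. At any one time, a completion is recorded first, then the newly released jobs are revealed, and then the algorithm makes its decision.

\subsection{The Preemption-Revoke Model}
The machine runs at most one attempt at a time and may abort it at any moment. Each job may be attempted at most once. Our algorithms simulate more permissive processes internally, but obey this restriction on the real machine.

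\subsection{Notation and Convention on Competitive Ratios}
The name of an algorithm also stands for the number of jobs it completes. Likewise, $\OPT$ is a fixed optimal non-preemptive schedule as well as its size. An algorithm is \emph{$\rho$-competitive} if $\E[\ALG]\ge\rho\cdot\OPT$ on every instance, where the instance is chosen independently of the random bits. As in~\cite{He25}, ratios are at most $1$, and impossibility results are called lower bounds. A \emph{one-bit algorithm} flips one fair coin at the outset and is otherwise deterministic.

\subsection{The Earliest-Finish Rule}
Several processes below have the following form. An \emph{event} is a time at which a job is released or the process completes an attempt. At an event $t$, the \emph{candidates} are the running attempt, if there is one, and a specified set of new attempts starting at $t$. The process runs a candidate with the earliest planned finish, and idles if there is none. Ties favor the running attempt and are otherwise broken by a fixed rule.

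A switch can only make the planned finish earlier. This gives the following property.
\begin{itemize}
\item[(EF)] If some candidate at an event $t$ has planned finish $f$, then the next completion occurs in $(t,f]$.
\end{itemize}
A job that $\OPT$ runs in $[x,x+p_i)$ is \emph{hit} by a process if the process has a completion in $(x,x+p_i]$. These intervals are disjoint, so each completion hits at most one job. This is the usual charging argument for earliest-finish algorithms; see, for example, \cite[Theorem~1]{BHM26}.

\subsection{Notation Summary}

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$r_i,\ p_i,\ s_i$ & Release time, length and slack of $J_i$\\
$\ell_i,\ d_i,\ W_i$ & Latest start, deadline and window of $J_i$\\
$\lambda$ & Value of, or upper bound on, $s_i/p_i$\\
$\Delta$ & Upper bound on $\max_i p_i/\min_i p_i$\\
$[\sigma_i,\sigma_i+p_i)$ & Interval booked for $J_i$ in Section~\ref{sec:small}\\
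\bottomrule
\end{tabular}
\caption{The main symbols.}
\end{table}

\section{Two Warm-Up Lower Bounds}

We begin by adapting the nesting idea of~\cite{He25} to arbitrary slack. The adversary places each job near one end of the previous window, leaving the optimum free to use the other end. Against a randomized algorithm, it chooses the end by a coin flip.

\begin{theorem}\label{thm:detlower}
Let $\lambda>0$ and $k\ge1$. For every deterministic algorithm in the preemption-revoke model, there is an instance of $k$ jobs, all with $s_i=\lambda p_i$, on which $\ALG\le1$ and $\OPT=k$. Its processing times satisfy $p_i/p_{i+1}=4(1+\lambda)/\min\{1,\lambda\}$.
\end{theorem}

\begin{theorem}\label{thm:randlower}
Let $0<\lambda\le1$ and $k\ge1$. For every randomized algorithm in the preemption-revoke model, there is an instance of $k$ jobs, all with $s_i=\lambda p_i$, on which $\E[\ALG]\le(k+1)/2$ and $\OPT=k$. In particular, no randomized algorithm has a competitive ratio greater than $1/2$.
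\end{theorem}

Both proofs use the next lemma. Call $J_1,\dots,J_k$ \emph{nested} if, for each $i<k$,
\[
W_{i+1}\subseteq[r_i,\ell_i)\qquad\text{or}\qquad W_{i+1}\subseteq[r_i+p_i,d_i).
\]
An attempt on $J_i$ is \emph{covering} if $i=k$ or its planned interval contains $W_{i+1}$.

\begin{lemma}\label{lem:nested}
On a nested instance of $k$ jobs, $\OPT=k$, and at most one covering attempt succeeds in any execution.
\end{lemma}

\begin{proof}
For $i<k$, start $J_i$ at $\ell_i$ if the first inclusion holds, and at $r_i$ otherwise. Start $J_k$ at $r_k$. The interval of $J_i$ avoids $W_{i+1}$, which contains all later windows, so this schedule is feasible. On the other hand, a successful covering attempt on $J_i$ occupies all later windows, and no job of larger index can be completed.
\end{proof}

In both constructions $J_1=(0,1,\lambda)$. Each further job is determined by its window, because $|W_i|=(1+\lambda)p_i$.

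\begin{proof}[Proof of Theorem~\ref{thm:detlower}]
Suppose $J_1,\dots,J_i$ have been defined, with $i<k$. Let $a_i$ be the time at which $\ALG$ starts $J_i$ on the instance consisting of these jobs. If it never does, put $a_i:=\ell_i$. Let $\delta_i:=\min\{p_i,s_i\}/4$. We distinguish two cases, shown in Figure~\ref{fig:nested}.

\medskip\noindent\textbf{Case 1 ($a_i<r_i+s_i/2$).}
Set $W_{i+1}:=[a_i+\delta_i,\ a_i+2\delta_i)$. This window lies in $[r_i,\ell_i)$.

\medskip\noindent\textbf{Case 2 ($a_i\ge r_i+s_i/2$).}
Set $W_{i+1}:=[a_i+p_i-\delta_i,\ a_i+p_i)$. This window lies in $[r_i+p_i,d_i)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.9cm,y=1cm]
\draw[thick] (0,0)--(12,0);
\foreach \x in {0,4,8,12} \draw[thick] (\x,-0.1)--(\x,0.1);
\node[above] at (0,0.1) {$r_i$};
\node[above] at (4,0.1) {$\ell_i$};
\node[above] at (8,0.1) {$r_i+p_i$};
\node[above] at (12,0.1) {$d_i$};
\draw[dotted] (4,0)--(4,-2.2);
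\draw[dotted] (8,0)--(8,-2.2);
\node[left] at (0,-1) {Case 1};
\draw[|-|] (1,-1)--(9,-1);
\draw[line width=3pt] (2,-1)--(3,-1) node[midway,above] {$W_{i+1}$};
\node[left] at (0,-2) {Case 2};
\draw[|-|] (3,-2)--(11,-2);
\draw[line width=3pt] (10,-2)--(11,-2) node[midway,above] {$W_{i+1}$};
\end{tikzpicture}
\caption{The next window inside an early or a late attempt on $J_i$.}
\label{fig:nested}
\end{figure}

\medskip\emph{What $\ALG$ can do.} In both cases $W_{i+1}\subseteq[a_i,a_i+p_i)$, and all later jobs are released strictly after $a_i$. They do not affect the decisions made up to and including time $a_i$. On the final instance, $\ALG$ therefore starts $J_i$ at $a_i$ or not at all. All its attempts are covering, and Lemma~\ref{lem:nested} gives $\ALG\le1$.

\emph{What $\OPT$ can do.} The instance is nested, so $\OPT=k$.

Finally, $p_{i+1}=\delta_i/(1+\lambda)$ gives the stated ratio of processing times.
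\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:randlower}]
Flip $k-1$ independent fair coins. Given $J_i$, put $m_i:=r_i+s_i/2$ and
\[
W_{i+1}:=
\begin{cases}
[m_i,\ m_i+s_i/4) & \text{if coin $i$ is heads},\\
[m_i+p_i-s_i/4,\ m_i+p_i) & \text{if coin $i$ is tails}.
\end{cases}
\]
Every outcome is nested, so $\OPT=k$. Since $s_i\le p_i$, an attempt on $J_i$ that starts in $[r_i,m_i)$ contains the heads window. One that starts in $[m_i,\ell_i]$ contains the tails window.

Fix the random bits of the algorithm. For $i<k$, let $E_i$ be the event that it starts $J_i$ strictly before $m_i$. No job of larger index is released before $m_i$, so $E_i$ depends only on the first $i-1$ coins. Call $i$ \emph{lucky} if $E_i$ holds and coin $i$ is tails, or if $E_i$ fails and coin $i$ is heads. This has probability $1/2$. If $i$ is not lucky, any attempt on $J_i$ is covering. By Lemma~\ref{lem:nested}, $\ALG$ is at most one plus the number of lucky indices, so its expectation over the coins is at most $(k+1)/2$.

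Averaging over the algorithm's bits, some fixed outcome of the coins gives $\E[\ALG]\le(k+1)/2$.
\end{proof}

These instances suggest giving each job two opportunities to run, and letting a coin decide which one is real. The next section shows that two opportunities are enough.

\section{A Constant Competitive Ratio}

\subsection{Unweighted Jobs}

\begin{theorem}\label{thm:general}
There is a one-bit algorithm that is $1/4$-competitive for unweighted throughput on one machine in the preemption-revoke model, with no restriction on slacks or processing times.
\end{theorem}

\begin{proof}
\textbf{Step 1 (the virtual machine).}
Give each job $J_i$ two copies, both of length $p_i$. A virtual machine $\textsf{V}$ follows the earliest-finish rule, with these new candidates at an event $t$:
\begin{itemize}
\item[(i)] the \emph{prompt copy} of every job with $r_i=t$;
\item[(ii)] only if $\textsf{V}$ completes an attempt at time $t$: the \emph{deferred copy} of every job with $r_i\le t\le\ell_i$, provided that this copy has never been started.
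\end{itemize}
The copies are treated as separate jobs, and $\textsf{V}$ may complete both. Let $v$ be the total number of copies that it completes.

\medskip\noindent\textbf{Step 2 (the real machine).}
The coin selects one of the two types, prompt or deferred. The algorithm simulates $\textsf{V}$, whose behavior does not depend on the coin. It runs $J_i$ exactly while $\textsf{V}$ runs the copy of $J_i$ of the selected type, and it idles at all other times. Each copy is started at most once, and at a feasible time, so this is a legal preemption-revoke algorithm. Each virtual completion is real with probability $1/2$. Hence $\E[\ALG]=v/2$.

\medskip\noindent\textbf{Step 3 (bounding the optimum).}
Deferred copies start only at completion times of $\textsf{V}$, at most one at each. Thus at most $v$ jobs ever have their deferred copy started.

Let $J_i$ be any other job that $\OPT$ runs, say in $[x,x+p_i)$. Let $t$ be the last time in $[r_i,x]$ that is either $r_i$ or a completion time of $\textsf{V}$. A copy of $J_i$ is a candidate at $t$: the prompt copy if $t=r_i$, and the deferred copy otherwise. By (EF), the next completion occurs in $(t,t+p_i]$. By the choice of $t$, it occurs after $x$. So it lies in $(x,x+p_i]$, and $J_i$ is hit.

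At most $v$ jobs are hit. Therefore $\OPT\le2v=4\,\E[\ALG]$.
\end{proof}

\subsection{An Extension to Weighted Jobs}

In this subsection only, each job reveals a weight $w_i>0$ at its release, and $\ALG$ and $\OPT$ denote total completed weight. We combine the two copies with the doubling rule of Woeginger~\cite{Woeginger}. This rule and the accompanying geometric charging were used with restarts in~\cite{BHM26,ZhouLi26}.

\begin{theorem}\label{thm:weighted}
There is a one-bit algorithm in the preemption-revoke model that is $1/10$-competitive on weighted instances in which $p_i<p_j$ implies $w_i\ge w_j$. These include the D-benevolent instances.
\end{theorem}

\begin{proof}
Keep the candidates (i) and (ii), but change the rule of $\textsf{V}$. At an event, it considers a shortest new candidate, breaking ties toward larger weight. This is also a heaviest new candidate. It starts this copy if the machine is idle, if the copy would finish strictly earlier than the running one, or if the copy is more than twice as heavy as the running one. A switch that meets the last condition is a \emph{jump}. No switch lowers the weight, since a new copy that finishes earlier is strictly shorter. The real machine is defined as before, so $\E[\ALG]=v/2$, where $v$ is now the total weight of the completed copies.

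A \emph{chain} is a maximal sequence of attempts in which each is aborted for the next. It ends with a completion, of weight $w$, say. Only its first attempt can be a deferred copy, and that copy weighs at most $w$. Hence the jobs whose deferred copies are started have total weight at most $v$.

Cut the time span of each chain at its jumps into half-open \emph{segments}. Give each segment the weight of its last copy. These weights more than double along the chain and end at $w$, so they sum to at most $2w$. All segments together weigh at most $2v$.

Now let $\OPT$ run $J_i$ in $[x,x+p_i)$, and suppose that its deferred copy is never started. Define $t$ as in Step~3 above. A copy of $J_i$ is a candidate at $t$. After the decision at $t$, the running copy therefore has weight at least $w_i/2$ and planned finish at most $t+p_i$. There is no completion in $(t,x]$, so $x$ lies in a segment of the same chain, and this segment weighs at least $w_i/2$.

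We claim that the copy running at $x$ has planned finish at most $x+p_i$. If there is no jump in $(t,x]$, the planned finish has not increased. If there is a jump, that copy weighs more than $w_i$, so its length is at most $p_i$. This proves the claim. The planned finish does not increase within a segment, so the segment containing $x$ ends in $(x,x+p_i]$.

Distinct jobs of this kind thus correspond to distinct segments, and their total weight is at most $4v$. Altogether, $\OPT\le5v=10\,\E[\ALG]$.
\end{proof}

\section{Optimal Competitive Ratios for Small Slack}\label{sec:small}

We return to unweighted jobs and assume throughout this section that $s_i<p_i$ for all $i$. Equivalently,
\begin{equation}\label{eq:small}
\ell_i<r_i+p_i .
\end{equation}
In particular, no job can be completed at or before its own latest start.

\subsection{Randomized Algorithms}

\begin{theorem}\label{thm:small}
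There is a one-bit algorithm in the preemption-revoke model that satisfies
\[
\E[\ALG]\ge\frac{\OPT+1}{2}
\]
on every instance with $s_i<p_i$ for all $i$. For each value of $\OPT$, no randomized algorithm has a better guarantee on this class. In particular, the optimal randomized competitive ratio on this class is $1/2$.
\end{theorem}

The algorithm simulates $\SRPT$ with restarts~\cite{Hoogeveen00}. This is the earliest-finish process whose new candidates at an event $t$ are all jobs with $r_i\le t\le\ell_i$ that are neither completed nor running. We first record three of its properties. For equal slacks, part (a) appears in~\cite{ZhouLi26}.

\begin{lemma}\label{lem:srpt}
If $s_i<p_i$ for all $i$, then the following hold.
\begin{itemize}
\item[(a)] $\SRPT=\OPT$.
\item[(b)] If $\SRPT$ starts $J_j$ at a time in $[r_i,\ell_i]$, then $p_j\le p_i$.
\item[(c)] Every attempt of $\SRPT$ that is not the first on its job starts at a completion time.
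\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:small}, at every event $t\in[r_i,\ell_i]$, job $J_i$ is either running or a new candidate. In both cases it is a candidate with planned finish at most $t+p_i$. This gives (b).

For (a), let $\OPT$ start $J_i$ at $x$, and let $t$ be the last event in $[r_i,x]$. By (EF), there is a completion in $(t,t+p_i]$, and by the choice of $t$ it occurs after $x$. So every job of $\OPT$ is hit, and $\SRPT\ge\OPT$. The successful attempts form a feasible schedule, so equality holds.

For (c), let $t\in(r_i,\ell_i]$ be an event that is not a completion time, and let $t'\ge r_i$ be the preceding event. The attempt chosen at $t'$ has planned finish at most $t'+p_i<t+p_i$, and it is still running at $t$. Hence $\SRPT$ does not start $J_i$ at $t$.
\end{proof}

On zero-slack jobs, $\SRPT$ never attempts a job twice. Part (a) then recovers the optimal interval algorithm of~\cite{FaigleNawijn} for one machine.

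Our coin chooses between the following two deterministic algorithms.

\medskip\noindent\textbf{Algorithm \textsf{First}.}
Follow $\SRPT$ during its first attempt on each job, and idle at all other times.

\medskip\noindent\textbf{Algorithm \textsf{Lazy}.}
Maintain a collection of \emph{booked} intervals. They may overlap, and they are never changed or removed. Suppose the simulated $\SRPT$ starts $J_i$ for the first time, at time $a_i$. Let $h(t)$ be the maximum number of pairwise disjoint intervals, among those booked so far, that lie in $[t,\infty)$. Book the interval $[\sigma_i,\sigma_i+p_i)$, where
\begin{equation}\label{eq:book}
\sigma_i:=\max\bigl\{x\in[a_i,\ell_i]\ :\ h(x+p_i)=h(a_i+p_i)\bigr\}.
\end{equation}
The maximum exists because $h$ is a non-increasing, left-continuous step function. On the real machine, run the optimal interval algorithm, treating each booked interval as a zero-slack job released at $\sigma_i$.

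\medskip
In words, \textsf{Lazy} delays $J_i$ as long as it can without reducing the number of booked intervals that could follow it. Since $a_i\le\sigma_i\le\ell_i$, each booking is feasible and is known in time. Both algorithms attempt each job at most once. Moreover, \textsf{Lazy} completes a maximum family of pairwise disjoint booked intervals.

Write $h_\tau$ for the function $h$ computed from the bookings made up to and including time $\tau$. The next lemma shows that one booking accounts for every time at which $\SRPT$ might restart the job.

\begin{lemma}\label{lem:drop}
If $J_i$ is booked at time $a_i$ and $a_i\le\tau\le t\le\ell_i$, then
\[
h_\tau(t)\ge h_\tau(t+p_i)+1 .
\]
\end{lemma}

\begin{proof}
Let $h$ be the function used in \eqref{eq:book}, just before $J_i$ is booked. Any job $J_j$ booked during $[a_i,\tau]$, including $J_i$, has $p_j\le p_i$ by Lemma~\ref{lem:srpt}(b). By \eqref{eq:small},
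\[
\sigma_j\le\ell_j<r_j+p_j\le\tau+p_i\le t+p_i .
\]
None of these bookings lies in $[t+p_i,\infty)$, so $h_\tau(t+p_i)=h(t+p_i)$. It remains to show that $h_\tau(t)\ge h(t+p_i)+1$.

\medskip\noindent\textbf{Case 1 ($t\le\sigma_i$).}
The booking of $J_i$ lies in $[t,\infty)$ and can be followed by $h(\sigma_i+p_i)$ disjoint earlier bookings. Hence
\[
h_\tau(t)\ge1+h(\sigma_i+p_i)=1+h(a_i+p_i)\ge1+h(t+p_i).
\]

\noindent\textbf{Case 2 ($t>\sigma_i$).}
The maximality of $\sigma_i$ gives $h(a_i+p_i)\ge h(t+p_i)+1$. Also $t\le\ell_i<a_i+p_i$ by \eqref{eq:small}. Hence
\[
h_\tau(t)\ge h(t)\ge h(a_i+p_i)\ge h(t+p_i)+1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
\textbf{Step 1 (blocks).}
List the successful attempts of $\SRPT$ in time order. By Lemma~\ref{lem:srpt}(a), there are $\OPT$ of them. Begin a new \emph{block} at each one that is the first attempt on its job. By Lemma~\ref{lem:srpt}(c), the earliest successful attempt begins a block, and the attempts within a block run back to back. If there are $b$ blocks, then $\textsf{First}=b$.

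\medskip\noindent\textbf{Step 2 (the bookings in one block).}
Consider a block of $m$ attempts, run in $[x_0,x_1),\dots,[x_{m-1},x_m)$. Its first job is booked at time $x_0$. For each of its other jobs, the first attempt was aborted. That attempt began before $x_0$, since all attempts started in $[x_0,x_m)$ succeed. Thus every job of the block is booked by time $x_0$.

The $q$th job starts feasibly at $x_{q-1}$, so Lemma~\ref{lem:drop} applies to it with $\tau=x_0$ and $t=x_{q-1}$. Summing over $q=1,\dots,m$ gives
\begin{equation}\label{eq:block}
h_{x_0}(x_0)\ge h_{x_0}(x_m)+m .
\end{equation}
Take a disjoint family of bookings that attains $h_{x_0}(x_0)$. At most $h_{x_0}(x_m)$ of its members start at or after $x_m$, and at most one has $x_m$ in its interior. By \eqref{eq:block}, at least $m-1$ members lie in $[x_0,x_m)$.

\medskip\noindent\textbf{Step 3 (combining the blocks).}
For each block but the last, keep these $m-1$ bookings. For the last block, keep the whole family, which has at least $m$ members and lies in $[x_0,\infty)$. The blocks occupy disjoint time spans, so all the kept bookings are pairwise disjoint. Therefore $\textsf{Lazy}\ge\OPT-b+1$, and
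\[
\E[\ALG]=\frac{\textsf{First}+\textsf{Lazy}}{2}\ge\frac{\OPT+1}{2}.
\]
Theorem~\ref{thm:randlower}, with any $\lambda<1$, gives the matching bound for every value of $\OPT$.
\end{proof}

\subsection{Deterministic Algorithms}

The guarantee of Theorem~\ref{thm:small} does not depend on the range of processing times. Without randomness that dependence is logarithmic, and Theorem~\ref{thm:detlower} gives its correct order.

\begin{theorem}\label{thm:delta}
Let $0<\lambda<1$, $\Delta\ge1$ and $\beta:=1+1/\lambda$. On instances with $s_i\le\lambda p_i$ for all $i$ and $\max_i p_i/\min_i p_i\le\Delta$, the optimal deterministic competitive ratio $\rho$ in the preemption-revoke model satisfies
\[
1+\lfloor\log_{4\beta}\Delta\rfloor\ \le\ \frac1\rho\ \le\ 2+\log_\beta\Delta .
\]
Hence $1/\rho=\Theta(1+\log_\beta\Delta)$, with absolute implied constants.
\end{theorem}

\begin{proof}
The left inequality is Theorem~\ref{thm:detlower} with $k=1+\lfloor\log_{4\beta}\Delta\rfloor$. The two bounds have the same order because $4\beta<\beta^3$.

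For the right inequality, let $\ALG$ be Algorithm~1 of~\cite{BHM26}. It is the earliest-finish process whose new candidates at an event $t$ are the jobs with $r_i\le t\le\ell_i$ that have never been started. At most $\ALG$ jobs of $\OPT$ are hit. Put $p_{\min}:=\min_i p_i$.

Suppose $\OPT$ runs $J_i$ in $[x,x+p_i)$ and $J_i$ is not hit. By (EF), $J_i$ is not a candidate at the last event in $[r_i,x]$. By \eqref{eq:small}, it has not been completed either. So $\ALG$ started it at some time $a\in[r_i,x]$ and aborted it. The first completion after $a$ occurs by $a+p_i\le x+p_i$, and therefore by $x$, since $J_i$ is not hit. Assign $J_i$ to the last completion time $c\le x$. The attempt ending at $c$ began after $a$, so
\[
r_i\le c-p_{\min}\qquad\text{and}\qquad x\ge c .
\]

Let $q_1,\dots,q_m$ be the lengths of the jobs assigned to one time $c$, in the order in which $\OPT$ runs them. Put $P_j:=p_{\min}+q_1+\dots+q_j$. By the two inequalities above, the $j$th of these jobs waits at least $P_{j-1}$ in $\OPT$. Thus $\lambda q_j\ge P_{j-1}$, and so $P_j\ge\beta P_{j-1}$. If $m\ge1$, then
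\[
\Delta\,p_{\min}\ge q_m\ge P_{m-1}\ge\beta^{m-1}p_{\min}.
\]
Each completion is therefore assigned at most $1+\log_\beta\Delta$ jobs. Adding the jobs that are hit gives $\OPT\le(2+\log_\beta\Delta)\,\ALG$.
\end{proof}

\section{Conclusions and Discussion}

For unweighted throughput with revocation, the deterministic impossibility result holds at every positive ratio of slack to processing time, and one random bit removes it. The optimal randomized ratio is exactly $1/2$ when every job has $s<p$. In that case, further random bits do not improve the worst-case guarantee for any value of the optimum.

For unrestricted slack we have not determined the optimal ratio, which lies in $[1/4,1/2]$. The proof of Theorem~\ref{thm:small} needs $s<p$ both for the optimality of $\SRPT$ and for Lemma~\ref{lem:drop}, so reaching $1/2$ in general would require another idea. Is that ratio attainable, or is a deterministic algorithm with restarts strictly stronger than every randomized algorithm without them? The best randomized ratio for D-benevolent weights is also open.

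\end{document}
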